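# Herding a Signed Network Without Knowing Its Weights Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signed graph is sign herdable if every linear time invariant system with that graph can be driven element-wise above any threshold. The input may depend on the edge weights, which are unknown in the intended applications. We call a graph *uniformly sign herdable* if, for any positive lower and upper bounds on the weight magnitudes, one open-loop input herds all systems within those bounds. For acyclic graphs we give a necessary and sufficient condition that can be checked in polynomial time. For general directed graphs we show that the property is undecidable, and in fact $\Pi^0_2$-complete. This holds even for single-input graphs that are sign herdable and become acyclic when six nodes are deleted. The problem remains undecidable when all magnitudes lie in $[1/R,R]$, for any fixed rational $R>1$. In that setting the required control effort has no computable bound in terms of the number of states.

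## I. Introduction

Much of the control theory of networks rests on the fact that properties of an uncertain system can be read from its graph, as in Lin's theorem on structural controllability [1]. Ruf, Egerstedt and Shamma [2], [3] brought this approach to systems that act through thresholds. They call the linear system

$$\dot{\mathbf x}=A\mathbf x+B\mathbf u,\qquad A\in\mathbb R^{n\times n},\ B\in\mathbb R^{n\times m},$$

*completely herdable* if, from any initial condition, all states can be driven together above any threshold. In social and biological networks the signs of interactions are often known while their strengths are not. They therefore ask which signed graphs are *completely sign herdable*, meaning that every choice of magnitudes gives a completely herdable system.

To see what this guarantees, take their example of a political campaign. Sign herdability says that for each set of influence strengths there is a winning advertising schedule. A campaign that does not know the strengths cannot tell which schedule to use. To plan ahead it needs one schedule that wins for all plausible strengths. This paper asks when such an input exists. The question is well suited to herdability, because a single input can place a continuum of different systems in an orthant.

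Earlier work falls into three groups. The first concerns herdability. Sufficient conditions were obtained from signed walks in [3] and from graph partitions in [4]. De Pasquale and Valcher gave a greedy sufficient test [5] and treated balanced graphs and trees [6]. Pradeep and Tripathy [7] study whether some choice of magnitudes is herdable. In all of these the input may depend on the weights.

The second group concerns the control of a parametrized family by a common input [8], [9]. Steering every member near an arbitrary target is impossible for real-analytic families with two or more parameters [10], which motivates weaker goals such as herding.

The third group concerns undecidability. Known results for linear systems use time-varying uncertainty [11] or non-convex input constraints [12]. Here the weights are constant and vary independently, and the input is unconstrained.

The contributions are as follows.

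- For acyclic graphs with any number of inputs, uniform sign herdability is characterized by a polynomial-time test. The test iterates the sufficient conditions of [3], which are thereby shown to be necessary in this setting (Theorem 3).
- For general graphs, uniform sign herdability is $\Pi^0_2$-complete. With all magnitudes in $[1/R,R]$, for a fixed rational $R>1$, the problem is equivalent to the halting problem (Theorem 4). By contrast, sign herdability is a first-order statement about real numbers and is decidable.
- For such fixed bounds, neither the number of blocks needed in the controllability matrix nor the control effort has a computable bound (Corollary 2).

Section II gives a dual description of uniform herdability. Section III shows that signed graphs can represent arbitrary algebraic families of rational functions. Section IV proves the main results, and Section V concludes.

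### A. Notation

Vector inequalities are element-wise and $\mathbb N=\{0,1,\dots\}$. Measures are finite, non-negative Borel measures. Power series are formal and are integrated coefficient by coefficient.

A decision problem is in $\Sigma^0_1$ if it has the form $\exists i\,\Phi$, and in $\Pi^0_2$ if it has the form $\forall j\,\exists i\,\Phi$, with $i,j\in\mathbb N$ and $\Phi$ decidable. Completeness refers to computable many-one reductions. For an integer polynomial $P$ in $r$ variables let

$$\Omega(P)=\{a_1 : a\in\mathbb N^r,\ P(a)=0\}.$$

We use three classical results.

- The first-order theory of the real field is decidable (Tarski [13]).
- From a program that enumerates a subset of $\mathbb N$, one can compute $P$ such that this subset is $\Omega(P)$ (Davis, Putnam, Robinson and Matiyasevich [14]). In particular, deciding whether $P$ has a zero in $\mathbb N^r$ is $\Sigma^0_1$-complete.
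- Deciding whether a program enumerates an infinite set is $\Pi^0_2$-complete [15]. Hence so is deciding whether $\Omega(P)$ is infinite.

## II. Uniform Herdability Based on the Controllability Matrix

A signed graph $\mathcal G$ has $n$ state nodes, $m$ input nodes, and a set $\mathcal E$ of signed directed edges. There are no parallel edges and no edges into inputs. A vector of magnitudes $\theta\in(0,\infty)^{\mathcal E}$ gives edge $e$ the weight $\pm\theta_e$, according to its sign. The weight of an edge from state $j$ to state $i$ is $A(\theta)_{i,j}$, and the weight of an edge from input $j$ to state $i$ is $B(\theta)_{i,j}$. All other entries are zero.

The weight of a walk is the product of its edge weights. By [3, Lemma 4], $(A^{d-1}B)_{i,j}$ is the total weight of the walks of length $d$ from input $j$ to state $i$. Write

$$\mathcal C_d(\theta)=[B,AB,\dots,A^{d-1}B],\qquad K_R=[1/R,R]^{\mathcal E}.$$

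**Definition 1.** Let $K\subset(0,\infty)^{\mathcal E}$ be non-empty and compact. The graph $\mathcal G$ is *uniformly herdable on $K$* if for all $\mathbf x(0)$ and $h\ge0$ there are a time $t_f$ and one integrable input such that $\mathbf x(t_f)\ge h\mathbf 1$ for every $\theta\in K$. It is *uniformly sign herdable* if this holds on every such $K$, or equivalently on $K_R$ for every integer $R\ge2$.

Complete sign herdability is the same requirement for one-point sets $K$.

**Definition 2.** An *obstruction on $K$* is a tuple of measures $\mu_1,\dots,\mu_n$ on $K$, not all zero, such that

$$\sum_{i=1}^n\int_K (A^{k}B)_{i,:}\,d\mu_i=0\qquad\text{for all }k\ge0. \tag{1}$$

**Theorem 1.** The following are equivalent.

(a) $\mathcal G$ is uniformly herdable on $K$.

(b) For every $t_f>0$, some continuous input steers $\mathbf x(0)=0$ to $\mathbf x(t_f)>0$ for all $\theta\in K$.

(c) There are $d$ and $\mathbf v$ such that $\mathcal C_d(\theta)\mathbf v>0$ for all $\theta\in K$.

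(d) There is no obstruction on $K$.

*Proof.* The free response at time $t_f$ is bounded on $K$. Scaling the input therefore shows that (b) implies (a).

An obstruction annihilates every function $\mathcal C_d(\theta)\mathbf v$. By the exponential series it also annihilates every response $\int_0^{t_f}e^{A(t_f-t)}B\mathbf u(t)\,dt$. It cannot annihilate a strictly positive function, so each of (a) and (c) implies (d).

Suppose that (c) fails. The functions $\mathcal C_d(\theta)\mathbf v$ then form a subspace of $C(K\times\{1,\dots,n\})$ that misses the open cone of positive functions. The Hahn–Banach and Riesz theorems give a non-zero measure that annihilates this subspace, which is an obstruction.

If (b) fails, the same argument applies to the subspace of responses. It gives measures with $\sum_i\int(e^{At}B)_{i,:}\,d\mu_i=0$ on $[0,t_f]$. Differentiating at $t=0$ yields (1). Thus (d) implies (b) and (c). ∎

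For a single system, (c) and (d) are the tests of [3, Corollary 1] and [7, Proposition 2]. Averaged matrices as in (1) appear in Zuazua's averaged controllability [8].

## III. Representing Algebraic Families via Graphs

This section shows that the sign pattern alone can force (1) to encode any problem of the following kind.

**Definition 3.** An *algebraic family* consists of the real solution set $X$ of finitely many integer polynomial equations in a vector $\xi$, together with a series

$$H(\xi,z)=\frac{p(\xi,z)}{q(\xi,z)}=\sum_{k\ge0}H_k(\xi)z^k,$$

where $p,q$ are integer polynomials and $q(\xi,0)=1$. A *cancelling measure* is a non-zero, compactly supported measure $\lambda$ on $X\times(0,\infty)$ such that

$$\int\tau^kH_k(\xi)\,d\lambda(\xi,\tau)=0\qquad\text{for all }k\ge0. \tag{2}$$

The factor $\tau^k$ is unavoidable. Multiplying all magnitudes by $\tau$ preserves the signs and multiplies the weight of each walk of length $k$ by $\tau^k$.

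### A. Delay Networks

A *delay network* is a finite signed directed multigraph, with loops allowed, in which each edge $e$ has a delay $\ell_e\in\mathbb N$. The edges of delay zero must form no cycle. Exactly one node $s$, the source, has no incoming edge.

Given magnitudes $\theta$, let $g_v(z)$ be the sum, over all walks from $s$ to $v$, of the weight times $z^{\text{total delay}}$. These series are the unique solution of

$$g_s=1,\qquad g_v=\sum_{e:\,w\to v}\pm\theta_e\,z^{\ell_e}g_w\quad(v\ne s).$$

Their coefficients are polynomials in $\theta$.

We describe a network by writing these equations. The symbol $\bullet$ denotes a positive coefficient, realized by one edge. The symbol $*$ denotes an arbitrary real coefficient, realized by two parallel edges of opposite signs. Each occurrence of a symbol is independent of the others.

**Lemma 1.** From an algebraic family one can compute a delay network with *test* nodes, whose series are $\Gamma_1,\dots,\Gamma_t$, and an output node, whose series is $W$, such that:

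1. There are continuous functions $\gamma>0$, $\tau>0$ and $\xi$ of the magnitudes such that, whenever all tests vanish, $\xi\in X$ and $W(z)=\gamma H(\xi,\tau z)$.
2. One can compute integer polynomials $w_e(\xi)\ge3/4$ such that, for $\xi\in X$ and $\tau>0$, the magnitudes $\theta_e=\tau^{\ell_e}w_e(\xi)$ make all tests vanish and give $W(z)=H(\xi,\tau z)$.
3. Two nodes meet all cycles.

*Proof.* Let $\nu\ge1$ bound the degrees of $p$ and $q$ in $z$, and let $p_l(\xi),q_l(\xi)$ be their coefficients.

*Elementary relations.* As in universality theorems of Mnëv's type [16], we first break the data into single arithmetic operations. Form a list $f_0,\dots,f_\kappa$ that begins with $q_0=1,q_1,\dots,q_\nu,p_0,\dots,p_\nu$ and the coordinates of $\xi$. Starting from $1$ and $\xi$, evaluate these coefficients, the polynomials defining $X$, and $0=1-1$. Use a fresh block of consecutive positions for each addition, subtraction or multiplication, and copy the operands into it. Finally, equate the computed coefficients with the initial entries, and equate the defining polynomials with $0$.

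This produces relations of the forms

$$\text{(E) } f_i=f_j,\qquad \text{(A) } f_{j+1}=f_j+f_{j+2},\qquad \text{(M) } f_{j+3}=f_{j+1}f_{j+2},$$

where each multiplication block also includes a position $j$ with the relation $f_j=f_0$. The solutions with $f_0=1$ are exactly the lists $f(\xi)$ with $\xi\in X$. Each $f_l(\xi)$ is an integer polynomial.

*The network.* Create nodes with series

$$E=\bullet+\bullet z,\qquad U=\bullet+\sum_{l=1}^{\kappa}*z^l,\qquad F=\bullet+\sum_{l=1}^{\kappa}*z^l,\qquad T=\bullet+\sum_{l=1}^{2\nu+1}*z^l,$$

$$Y=\bullet T+\sum_{l=1}^{\nu}*z^lY,\qquad W=\sum_{l=0}^{\nu}*z^l+\sum_{l=1}^{\nu}*z^lW.$$

For a set $I$ of exponents, let $[V;V_1,\dots,V_c;I]$ denote a node with series

$$\bullet V+\sum_{i}*V_i+\sum_{0\le l\le\kappa+2,\ l\notin I}*z^l.$$

If this series vanishes, then on the exponents in $I$ the coefficient vector of $V$ lies in the span of those of the $V_i$. The tests are:

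- (T1) $[U;\,z^jE;\,\{j,j+1\}]$ for $0\le j<\kappa$;
- (T2) $[F;\,U;\,\{i,j\}]$ for each relation (E);
- (T3) $[F;\,z^jE,z^{j+1}E;\,\{j,j+1,j+2\}]$ for each relation (A);
- (T4) $[F;\,z^2F;\,\{j+2,j+3\}]$ for each relation (M);
- (T5) $[T;\,F;\,\{0,\dots,2\nu+1\}]$;
- (T6) $\bullet Y-\bullet-\bullet z^{\nu+1}W$.

The only cycles are the loops at $Y$ and $W$, which proves part 3.

*Part 1.* Define $\tau>0$ by $E=E(0)(1+\tau z)$, and put $\zeta=\tau z$. Write $F=F(0)\sum_lf_l\zeta^l$ and read $\xi$ from the list $f$.

Suppose that all tests vanish. By (T1), $U=U(0)\sum_l\zeta^l$. Then (T2) gives the relations (E). Test (T3) puts $(f_j,f_{j+1},f_{j+2})$ in the span of $(1,1,0)$ and $(0,1,1)$, which is (A). Test (T4) makes $(f_{j+2},f_{j+3})$ a multiple of $(f_j,f_{j+1})=(1,f_{j+1})$, which is (M). Hence $\xi\in X$ and $f=f(\xi)$.

By (T5) and the equation for $Y$,

$$Y=Y(0)\,\frac{q(\xi,\zeta)+\zeta^{\nu+1}p(\xi,\zeta)}{\tilde q(\zeta)},$$

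where $Y(0)>0$, $\tilde q(0)=1$ and $\deg\tilde q\le\nu$. By (T6), $Y$ is constant modulo $\zeta^{\nu+1}$. This forces $\tilde q=q(\xi,\cdot)$, so

$$Y=Y(0)\bigl(1+\zeta^{\nu+1}H(\xi,\zeta)\bigr).$$

Let $\alpha$ and $\alpha'$ be the first and last positive coefficients in (T6). That test now gives $W=\gamma H(\xi,\tau z)$ with $\gamma=\alpha Y(0)\tau^{\nu+1}/\alpha'$.

*Part 2.* First let $\tau=1$ and set every $\bullet$ to $1$. Take $U=\sum z^l$, $F=\sum f_l(\xi)z^l$ and $T=q+z^{\nu+1}p$. Give the loops at $Y$ and $W$ the coefficients $-q_l$, and give the source terms of $W$ the coefficients $p_l$. Then $W=H$ and (T6) vanishes.

In (T1)–(T5), multipliers of the form $-1$ or $-f_l(\xi)$ cancel the coefficients in $I$, and the free monomials cancel the rest. Each $*$ is thus an integer polynomial $w(\xi)$. Realize it by the magnitudes $1+w+w^2$ and $1+w^2$ on its positive and negative edges. Multiplying each magnitude by $\tau^{\ell_e}$ then replaces $z$ by $\tau z$. ∎

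### B. Enforcing the Tests by Feedback

An obstruction constrains only averages, whereas Lemma 1 needs the tests to vanish for individual systems. One feedback loop closes this gap, because a walk that goes around it twice squares the tests.

Take the network of Lemma 1, multiply all delays by $4t$, and rename its source $\rho$. Add a new source and two nodes $f$ and $o$, with equations

$$g_f=\sum_{i=1}^t\bullet z^{4i-2}g_{\Gamma_i},\qquad g_\rho=\bullet+\bullet g_f,\qquad g_o=\bullet g_f+\bullet z\,g_W.$$

Here $g_{\Gamma_i}$ and $g_W$ are the series of the test and output nodes in the new network, which we call $\mathcal D$. Every cycle of $\mathcal D$ meets $\rho$, $Y$ or $W$.

**Lemma 2.** The family has a cancelling measure if and only if $\int g_o\,d\mu=0$ for some non-zero, compactly supported measure $\mu$ on the magnitudes of $\mathcal D$.

*Proof.* We have $g_{\Gamma_i}=\Gamma_i(z^{4t})g_\rho$ and $g_W=W(z^{4t})g_\rho$. Solving for $g_\rho$ gives

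$$g_o=\frac{\beta\Psi+\beta'zW(z^{4t})}{1-\Psi},\qquad \Psi=\sum_{i=1}^t\beta_i z^{4i-2}\,\Gamma_i(z^{4t}),$$

where $\beta,\beta',\beta_i$ are positive continuous functions of the magnitudes. The summands of $\Psi$ occupy different residue classes modulo $4t$, so $\Psi=0$ exactly when all tests vanish. All exponents in $\Psi$ are $2$ modulo $4$. The part of $g_o$ with exponents divisible by $4$ is therefore

$$\beta(\Psi^2+\Psi^4+\cdots).$$

Suppose that $\int g_o\,d\mu=0$. If $\Psi$ is not zero almost everywhere, let $d$ be the least exponent whose coefficient $\Psi_d$ is not zero almost everywhere. The coefficient of $z^{2d}$ in $g_o$ then equals $\beta\Psi_d^2$ almost everywhere. Its integral is positive, a contradiction.

So all tests vanish almost everywhere, and there $g_o=\beta'\gamma\,zH(\xi,\tau z^{4t})$. The image of $\beta'\gamma\,d\mu$ under $(\xi,\tau)$ is a cancelling measure.

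Conversely, map a cancelling measure to the magnitudes in part 2 of Lemma 1, and give the new edges magnitude $1$. Then $g_o=zH(\xi,\tau z^{4t})$, whose integral is zero. ∎

### C. From Delay Networks to Signed Graphs

It remains to remove the delays and to ensure that an obstruction can use only the output.

**Theorem 2.** From an algebraic family and an integer $L\ge1$ one can compute a single-input signed graph $\mathcal G_L$ such that:

1. The input acts on one node, every state is within distance four of the input, and six nodes meet all cycles.
2. $\mathcal G_L$ is uniformly sign herdable if and only if the family has no cancelling measure.
3. If $H(\xi,\cdot)\ne0$ for every $\xi\in X$, then $\mathcal G_L$ is completely sign herdable.
4. Given a rational $R>1$ and an integer $C\ge1$, one can compute $L$ with the following property. If some cancelling measure is supported in $\{\|\xi\|_\infty\le C,\ 1/C\le\tau\le C\}$, then $\mathcal G_L$ is not uniformly herdable on $K_R$.

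*Proof.* Number the nodes of $\mathcal D$ by $\iota(v)\in\{0,\dots,n_0-1\}$ so that the source $s$ has number $0$ and edges of delay zero increase the number. Replace each edge $e:w\to v$ by a path of length

$$2L\bigl(n_0\ell_e+\iota(v)-\iota(w)\bigr)\ge2L.$$

The first edge of this path has the sign of $e$, and the others are positive.

In the resulting graph, the walks from $s$ to $o$, counted by length, have series $z^{2L\iota(o)}g_o(z^{2Ln_0})$. Here $\theta_e$ is the product of the magnitudes on the path replacing $e$. Call a node *odd* if it lies an odd number of steps along one of the paths, and *even* otherwise. Every edge changes parity. Every even node other than $s$ has an incoming edge, and all its incoming edges are positive.

Add a second copy of this graph with $s$ deleted, and let $o'$ be the copy of $o$. Add an input $u$ and two states $x_1$ and $x_*$. Add positive edges $u\to x_1$, $x_1\to s$ and $o\to x_*$, and positive edges from $x_1$ to all odd nodes of both copies. Add a negative edge $o'\to x_*$. This is $\mathcal G_L$, and part 1 follows from the construction.

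Consider an obstruction, and apply (1) for $k=0,1,2$ in turn.

- The only walk of length one reaches $x_1$, so the measure at $x_1$ is zero.
- All walks of length two are positive, and they reach $s$ and every odd node. The measures at these nodes are zero.
- Among the remaining nodes, walks of length three reach every even node, always with positive sign, and do not reach $x_*$. The measures at the even nodes are zero.

An obstruction is therefore a single non-zero measure that annihilates the walk series $g_*$ from $u$ to $x_*$.

Walks to $x_*$ through $s$ have odd length, and all others have even length. The odd part of $g_*$ is thus

$$\beta\,z^{3+2L\iota(o)}g_o(z^{2Ln_0}),$$

where $\beta$ is a product of three magnitudes. Multiplying the obstruction by $\beta$ and mapping it to the path products gives a measure as in Lemma 2. Hence the family has a cancelling measure.

These operations, and those in Lemma 2, take point masses to point masses. A cancelling point mass requires $H(\xi,\cdot)=0$ for some $\xi\in X$. By Theorem 1 for one-point sets, this proves part 3.

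Conversely, start from a cancelling measure and take the measure $\mu$ constructed in Lemma 2. In both copies, give all edges of the path replacing $e$ the magnitude $\theta_e^{1/\text{length}}$. Give all added edges magnitude $1$. The even-length walks through the two copies cancel in pairs, and the odd part of $g_*$ has integral zero. The image of $\mu$ is therefore an obstruction. By Theorem 1, this proves part 2.

Under the bounds in part 4, the formula $\theta_e=\tau^{\ell_e}w_e(\xi)$ gives a computable $R'$ such that all magnitudes on the support of $\mu$ lie in $[1/R',R']$. If $R^{2L}\ge R'$, the obstruction just constructed lies on $K_R$. ∎

## IV. Graphical Conditions for Uniform Sign Herdability

This section first gives an exact condition for acyclic graphs. It then uses Theorem 2 to show that no decidable condition is exact for all graphs.

### A. Acyclic Graphs

Following [3], let $\mathcal P_d^j$ and $\mathcal N_d^j$ be the sets of states reached from input $j$ by a positive and by a negative walk of length $d$, respectively.

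**Definition 4.** A non-empty set $S$ of states is *blocking* if, for all $j$ and $d\ge1$, it meets either both or neither of $\mathcal P_d^j$ and $\mathcal N_d^j$.

**Theorem 3.** A graph with no blocking set is uniformly sign herdable. For acyclic graphs (in particular, without self-loops) the converse holds, and the condition can be checked in polynomial time.

*Proof.* (Sufficiency) Given an obstruction, let $S=\{i:\mu_i\ne0\}$. Suppose that $S$ meets exactly one of $\mathcal P_d^j$ and $\mathcal N_d^j$. Then entry $j$ of (1), with $k=d-1$, is a sum of terms of one sign that are not all zero. This is impossible, so $S$ is blocking. Now apply Theorem 1.

(Necessity) Let the graph be acyclic and let $S$ be blocking. Let $\Pi$ be the finite set of paths from inputs to $S$. If $\Pi$ is empty, a point mass assigned to any node of $S$ is an obstruction.

Otherwise, group the paths by input and length. Each non-empty group contains both signs. So there is a positive vector $y\in\mathbb R^\Pi$ with $\sum\operatorname{sgn}(p)\,y_p=0$ in every group.

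For $\sigma>1$ and $p\in\Pi$, let $\theta^p$ equal $\sigma$ on the edges of $p$ and $1/\sigma$ elsewhere. Define

$$M_{p',p}=\sigma^{-|p|}\prod_{e\in p'}\theta^p_e$$

if $p$ and $p'$ end at the same node, and $M_{p',p}=0$ otherwise. Distinct paths have distinct edge sets, so $M\to I$ as $\sigma\to\infty$. For large $\sigma$, the vector $w=M^{-1}y$ is therefore positive.

For each $p$, place mass $w_p\sigma^{-|p|}$ at $\theta^p$ in the measure of the endpoint of $p$. Each entry of the left side of (1) becomes the sum of $\operatorname{sgn}(p')(Mw)_{p'}$ over one group, which is zero. This is an obstruction.

(Complexity) In an acyclic graph only $d\le n$ matters, and the sets for $d+1$ follow from those for $d$ by one pass over the edges. Start with $S$ equal to all states. While $S$ meets exactly one of $\mathcal P_d^j$ and $\mathcal N_d^j$ for some $(j,d)$, delete that intersection from $S$. No node of a blocking set is ever deleted. After at most $n$ rounds, $S$ is empty or blocking. ∎

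This deletion procedure iterates the unisigned-column argument of [3, Lemmas 2 and 3], as does [5, Algorithm 1] for a known system. The new point is necessity.

### B. A Diophantine Family

We now construct a family that has a cancelling measure exactly when $\Omega(P)$ is finite. Integers are detected by oscillation, an idea that goes back to Richardson [17]. The unknown scale $\tau$ makes it hard to compare different $k$ in (2). We therefore let each $k$ check one integer tuple by itself, and use $\tau$ to select the parameters that matter at that $k$.

Fix $P$ in $r$ variables. Let $J:\mathbb N^r\to\mathbb N$ be the iterated Cantor pairing. It is a bijection, is given by a polynomial with rational coefficients, and satisfies $J(a)\ge\max_ja_j$. Let $\delta\ge1$ bound the degrees of $P$ and $J$, and put

$$\Delta=\delta+2,\qquad Q=30\Delta.$$

The vector $\xi$ contains real variables $\eta,b_1,\dots,b_r,\varphi,N$, and the real and imaginary parts of complex variables $c,\omega,\omega_0,\dots,\omega_r$. Write $b_0=\eta$ and $\varepsilon=\eta^Q$. For $\eta>0$ write $a_j=b_j/\eta$ and $a=(a_1,\dots,a_r)$. Impose

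$$0\le\eta\le1,\qquad 0\le b_j\le1,\qquad 3\le\varphi\le4,\qquad |\omega|^2=1,$$

$$\omega_j\,(1-\mathrm i\varphi b_j\eta^{Q-1})=1+\mathrm i\varphi b_j\eta^{Q-1}\qquad(0\le j\le r),$$

$$J(a)\le1/\eta\le J(a)+1,\qquad a_1\bigl(1-P(a)^2\bigr)\le N. \tag{3}$$

The inequalities (3) are multiplied by $\eta^{2\delta+1}$ and by a positive integer to clear denominators. Every inequality is then made an equation by adding the square of a slack variable, which is included in $\xi$. These equations define $X$.

On $X$ we have $|\omega_j|=1$. If $\eta>0$, then

$$\omega_j=\exp\bigl(2\mathrm i\arctan(\varphi a_j\varepsilon)\bigr).$$

Define

$$S_k(\xi)=k\Bigl[(k\varepsilon-1)^{30}+\sum_{j=0}^r|\omega_j^k-1|^{30}\Bigr],\qquad H_k(\xi)=S_k(\xi)-\operatorname{Re}(c\,\omega^k).$$

This is an algebraic family. Indeed, on $X$ the sequence $H_k$ is a linear combination of $k^l$ with $l\le31$, of $k\omega_j^{lk}$ with $|l|\le15$, and of $\omega^{\pm k}$. Take

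$$q=(1-z)^{32}\bigl(1-2\operatorname{Re}(\omega)z+z^2\bigr)\prod_{j=0}^r\prod_{l=1}^{15}\bigl(1-2\operatorname{Re}(\omega_j^l)z+z^2\bigr)^2.$$

On $X$, the product $q\sum_kH_kz^k$ equals its truncation $p$ below degree $\deg_z q$. Each $H_k$ is an integer polynomial in $\xi$, so $p$ is an integer polynomial.

Moreover, $H_k(\xi)\to\infty$ as $k\to\infty$ for each $\xi\in X$. In particular, $H(\xi,\cdot)\ne0$.

**Lemma 3.** If this family has a cancelling measure, then $\Omega(P)$ is finite.

*Proof.* Let $C$ bound $|c|$ and $|N|$ on the support. By (2), for every $k\ge1$ the support contains a point with $H_k(\xi)\le0$. At that point

$$|k\varepsilon-1|\le(C/k)^{1/30},\qquad|\omega_j^k-1|\le(C/k)^{1/30}. \tag{4}$$

Suppose that $\Omega(P)$ is infinite. Let $a^*$ run through zeros of $P$ in $\mathbb N^r$ with $a_1^*\to\infty$, so that $M=J(a^*)\to\infty$. Put $k=\lfloor(M+\tfrac12)^Q\rfloor$ and choose a point satisfying (4). The bounds in (4) are $O(M^{-\Delta})$. For large $M$, the first of them gives $\eta>0$ and

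$$1/\eta=M+\tfrac12+o(1),\qquad 0\le a_j\le1/\eta=O(M).$$

Since $|\arctan x-x|\le|x|^3/3$,

$$2k\arctan(\varphi a_j\varepsilon)=2\varphi a_j+O(M^{1-\Delta}).$$

The second bound in (4) then shows that $\varphi a_j$ is within $O(M^{1-\Delta})$ of $\pi\mathbb Z$.

For $j=0$ we have $a_0=1$ and $\varphi\in[3,4]$, so $\varphi=\pi+O(M^{1-\Delta})$. It follows that $a$ is within $O(M^{2-\Delta})=O(M^{-\delta})$ of some $a'\in\mathbb N^r$. The gradients of $J$ and $P$ are $O(M^{\delta-1})$ between $a$ and $a'$. Hence

$$J(a')=J(a)+o(1),\qquad P(a')=P(a)+o(1).$$

By (3), $|J(a)-M|\le\tfrac12+o(1)$. For large $M$ the integer $J(a')$ must equal $M$, so $a'=a^*$ and $P(a)=o(1)$. The last inequality of (3) now gives $C\ge N\ge a_1^*(1-o(1))$, a contradiction. ∎

**Lemma 4.** Let $N_0\in\mathbb N$ and $\Omega(P)\subseteq[0,N_0]$. Then the family has a cancelling measure supported in $\{\|\xi\|_\infty\le C,\ 1/C\le\tau\le C\}$, where $C$ is computable from $P$ and $N_0$.

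*Proof.* Let $\sigma\in(0,1]$ be random, with density proportional to $e^{-1/\sigma}$. Set

$$\tau=e^{-\sigma},\quad\eta=\sigma^{2/Q},\quad a=J^{-1}(\lfloor1/\eta\rfloor),\quad b_j=\eta a_j,\quad\varphi=\pi,\quad N=N_0.$$

These choices determine $\omega_0,\dots,\omega_r$ and give $\varepsilon=\sigma^2$. We have $b_j\le1$ because $a_j\le J(a)\le1/\eta$. The first condition in (3) holds by construction. The second holds because either $P(a)^2\ge1$ or $a_1\le N_0$.

Put $s_k=\mathbb E[\tau^kS_k]/\mathbb E[\tau^k]$, so that $s_0=0$ and $s_k\ge0$. We claim that

$$\sum_ks_k\le C_0(r+2) \tag{5}$$

for an absolute constant $C_0$.

Fix $k\ge1$ and reweight the law of $\sigma$ by $\tau^k$. Then $x=\sigma\sqrt k$ has density proportional to

$$\exp\bigl(-\sqrt k\,(x-1)^2/x\bigr)\quad\text{on }(0,\sqrt k].$$

This function is at least $e^{-1/2}$ on $[1-\tfrac12k^{-1/4},1]$, so its integral is at least $\tfrac14k^{-1/4}$. Where $|x-1|>\tfrac12k^{-1/5}$, it is at most $\exp(-k^{1/10}/6)$. That event therefore has probability at most

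$$4k^{3/4}\exp(-k^{1/10}/6).$$

We always have $S_k\le(r+2)2^{30}k^{31}$. Summed over $k$, these events contribute at most an absolute constant times $r+2$ to (5).

On the complementary event, $k\varepsilon=x^2\in[\tfrac14,\tfrac94]$ and $|k\varepsilon-1|\le2k^{-1/5}$. Also $a_j\le\varepsilon^{-1/Q}\le(4k)^{1/10}$. Since $a_j$ is an integer,

$$|\omega_j^k-1|\le\bigl|2k\arctan(\pi a_j\varepsilon)-2\pi a_j\bigr|\le2\pi a_j|k\varepsilon-1|+k(\pi a_j\varepsilon)^3=O(k^{-1/10}).$$

Thus $S_k=O\bigl((r+2)k^{-2}\bigr)$ on this event, with absolute constants. This proves (5).

Now let $\omega$ be uniform on the unit circle and independent of $\sigma$. Set

$$c=\sum_{l\ge1}s_l\,\omega^{-l}.$$

By (5), $|c|\le C_0(r+2)$, and $\mathbb E[c\,\omega^k]=s_k$ for all $k\ge0$. By independence,

$$\mathbb E[\tau^kH_k]=\mathbb E[\tau^k]\,s_k-\mathbb E[\tau^k]\,s_k=0.$$

Take the slack variables to be non-negative. All coordinates of $\xi$ have bounds computable from $P$ and $N_0$, and $\tau\in[1/e,1]$. Since $X$ is closed, the law of $(\xi,\tau)$ is the required measure. ∎

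### C. Undecidability

**Theorem 4.**

1. Deciding whether a signed graph is uniformly sign herdable is $\Pi^0_2$-complete.
2. For each fixed rational $R>1$, deciding whether a signed graph is uniformly herdable on $K_R$ is $\Sigma^0_1$-complete.

Both statements remain true for completely sign herdable graphs in which a single input acts on one node, every state is within distance four of the input, and six nodes meet all cycles.

*Proof.* (Membership) By compactness, the vector $\mathbf v$ in Theorem 1(c) can be taken rational. For given $d$, $\mathbf v$ and $R$, positivity of $\mathcal C_d(\theta)\mathbf v$ on $K_R$ is decidable by Tarski's theorem. So the second problem is in $\Sigma_1^0$. Quantifying over all integers $R\ge2$ puts the first in $\Pi_2^0$.

(Hardness) Apply Theorem 2 to the family of Section IV-B. By parts 1 and 3 of that theorem, every graph $\mathcal G_L$ has the stated additional properties. By part 2 and Lemmas 3 and 4, for every $L$,

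$$\mathcal G_L\text{ is uniformly sign herdable}\iff\Omega(P)\text{ is infinite}. \tag{6}$$

This proves the first statement.

For the second, take any integer polynomial and add an unused first variable to obtain $P$. Then $\Omega(P)=\mathbb N$ if $P$ has a zero in $\mathbb N^r$, and $\Omega(P)=\emptyset$ otherwise. Compute $C$ as in Lemma 4 with $N_0=0$, and then compute $L$ as in part 4 of Theorem 2. If $P$ has a zero, then $\mathcal G_L$ is uniformly herdable on $K_R$ by (6). If $P$ has no zero, Lemma 4 and the choice of $L$ show that it is not. ∎

The first statement also rules out a complete catalogue of sufficient conditions, even an infinite one.

**Corollary 1.** No computably enumerable list of decidable sufficient conditions covers all uniformly sign herdable graphs. The same is true of sufficient conditions for failure.

*Proof.* Such a list would make a $\Pi^0_2$-complete set, or its complement, computably enumerable. Neither is. ∎

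For a known system, the Cayley–Hamilton theorem allows $d=n$ in Theorem 1(c). No comparable bound survives any fixed amount of uncertainty.

**Corollary 2.** Fix a rational $R>1$, and consider the single-input graphs with $n$ states that are uniformly herdable on $K_R$. Neither of the following is bounded by a computable function of $n$:

1. the least $d$ for which Theorem 1(c) holds;
2. the infimum of $\int_0^1|u|\,dt$ over inputs that steer $\mathbf x(0)=0$ to $\mathbf x(1)\ge\mathbf 1$ for all $\theta\in K_R$.

*Proof.* A computable bound on $d$ would turn Theorem 1(c) into a single first-order sentence over the reals, contradicting Theorem 4.

Suppose that an input as in part 2 satisfies $\int_0^1|u|\,dt\le\Lambda$. Then $\mathbf x(1)=\sum_kA^kBv_k$, where

$$v_k=\frac1{k!}\int_0^1(1-t)^ku(t)\,dt,\qquad\|A^kBv_k\|_\infty\le\frac{\Lambda R(nR)^k}{k!}.$$

From $n$ and $\Lambda$ one can compute $d$ such that the terms with $k\ge d$ have total norm less than $1$. The first $d$ terms then satisfy Theorem 1(c). A computable bound in part 2 would therefore give one in part 1. ∎

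## V. Conclusion

This paper considered when one open-loop input herds a signed network for all weights within given bounds. For acyclic graphs, the signed-walk sets of Ruf, Egerstedt and Shamma determine uniform sign herdability in polynomial time. With feedback the property is undecidable, even when every individual system is herdable. Undecidability persists when every magnitude is known to within one percent, so robust open-loop reachability of an orthant is undecidable for time invariant interval systems.

The graphs in the reduction are directed and are not structurally balanced. The results therefore leave open whether uniform sign herdability is decidable for undirected graphs, or for the structurally balanced graphs singled out in [3].
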